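# On the fuel cost of nucleic acid feedback control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of DNA strand displacement (DSD) controllers consume fuel even when every signal they represent is zero. This raises the question of whether better reactions could avoid the cost, and how much fuel a given control performance requires. Here, we prove two limits for deterministic mass action networks, in terms of a bound $\eta$ on the total bimolecular rate constant of each species. First, we assign to a stable, strongly connected linear feedback loop an exponent $\lambda$, which is positive whenever the loop gain exceeds one at some frequency. If $\lambda>0$, then along every bounded positive trajectory of any at most bimolecular network that represents the loop exactly, the largest bimolecular flux of a species averages at least $\lambda^2/\eta$. Dual-rail networks come arbitrarily close to this value, provided the unstable open-loop poles, if any, are real. Second, for networks of catalysis, degradation and annihilation with arbitrary wiring and rates, the loop gain at any positive equilibrium satisfies $\int_0^\infty\omega\ln^+|L(\mathrm i\omega)|\,d\omega\le24\eta\Phi$, where $\Phi$ is the rate of molecular production. This Bode-type inequality is additive over loops, independent of network size, and sharp up to its constant. It also holds for a strand-level model with constant fuel concentrations.

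## 1 Introduction

Chemical reaction networks (CRNs) give synthetic biology a programming language that can be compiled into DSD reactions [1,2]. In the dual-rail representation, each signal is the difference of two concentrations, and catalysis, degradation and annihilation suffice to build linear feedback systems [3,4]. Every reaction event uses up DNA complexes from a finite stock. The rate at which a controller reacts therefore determines how long it can operate.

Paulino, Foo, Kim and Bates [5] showed that negative feedback between dual-rail signals is positive feedback between the underlying concentrations. The network can then settle at a positive equilibrium, where it keeps reacting although all its signals vanish. They bounded these concentrations from above by a multiple of $1/\eta$, with $\eta$ the annihilation rate constant, and identified a trade-off between integral action and fuel consumption. They also showed that mismatched rates can destabilise a stable design. Their analysis concerns one network for each state-space model. However, a transfer function has infinitely many realisations, and DSD chemistry offers many other reactions, so the resting consumption might be an avoidable feature of one construction.

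Other known limits do not settle this question. Unimolecular integral controllers do not exist [6], but this gives no lower bound on the rate of the bimolecular reactions. Sensitivity integrals have been studied for antithetic feedback [7,8] and for buffering [9]. Relations between speed and flux or dissipation are known for particular adaptation mechanisms [10,11], and upper bounds on reaction counts are known for particular universal constructions [12]. The architecture-independent limits in [13] concern molecular noise.

Here, we show that resting consumption is a consequence of the feedback itself. Theorem 1 gives a lower bound on the bimolecular flux of the busiest species, over all at most bimolecular networks that represent a given loop exactly. The bound is optimal for all the loops considered that have no non-real unstable poles. Theorem 2 drops exactness, and thus allows any experimental variability. It bounds the gain and bandwidth of every network of catalysis, degradation and annihilation by its rate of production at equilibrium. In both results the cost grows with the square of the speed of the loop, and neither extra species nor faster unimolecular reactions can remove it.

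### 1.1 Notation and Preliminaries

Inequalities and absolute values of vectors and matrices are taken element-wise. The element-wise product is $\circ$, the vector of ones is $\mathbf 1$, and $e_j$ is a coordinate vector. $D\{v\}$ is the diagonal matrix with diagonal $v$. We write $a_+=\max(a,0)$ and $\ln^+a=(\ln a)_+$.

The spectral abscissa and spectral radius of $M$ are $\alpha\{M\}$ and $\rho\{M\}$. A matrix is Metzler if its off-diagonal elements are non-negative. Replacing the off-diagonal elements of a real matrix $M$ by their absolute values gives the Metzler matrix $\widehat M$.

Row $j$ of a complex matrix $U$ is $U_j$, and its *margin* is
$$\delta_j\{U\}=\Re u_{jj}-\sum_{k\ne j}|u_{jk}|.$$
A matrix whose margins are all positive is nonsingular. This fact and the Perron–Frobenius theorem can be found in [14].

We use two results of complex analysis [15]. By Jensen's formula, the mean of $\ln|1+\zeta\mu|$ over $|\zeta|=r$ is $\ln^+(r|\mu|)$. In particular, if a polynomial $P$ has no zeros in $|\zeta|\le r$, the mean of $\ln|P|$ over that circle is $\ln|P(0)|$. By Poisson's inequality, a function $\Psi$ that is analytic in the upper half-plane, and bounded and continuous on its closure, satisfies
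$$\ln|\Psi(\mathrm iy)|\le\frac1\pi\int_{-\infty}^\infty\frac{y\ln|\Psi(v)|}{v^2+y^2}\,dv,\qquad y>0.\tag{1}$$

## 2 Representation of feedback loops with chemical reaction networks

We consider a linear design with $m$ channels and zero reference,
$$\dot p=Ap+Bu,\qquad y=Cp,\qquad u=-y.\tag{2}$$
Its loop transfer function is $L(s)=C(sI-A)^{-1}B$, with impulse response $l(t)=Ce^{At}B$.

**Assumption 1.** The realisation $(A,B,C)$ is minimal and $A-BC$ is Hurwitz. The directed graph of the entries of $l$ that are not identically zero is strongly connected. For $m=1$, this last condition means $l\not\equiv0$.

**Lemma 1.** *Under Assumption 1, let*
$$\Lambda(\sigma)=\int_0^\infty|l(t)|e^{-\sigma t}\,dt,\qquad\sigma>\alpha\{A\}.$$
*There is a unique $\lambda>\alpha\{A\}$ with $\rho\{\Lambda(\lambda)\}=1$. It is positive if and only if $A$ is not Hurwitz or $\rho\{\Lambda(0)\}>1$.*

**Proof.** The matrix $\Lambda(\sigma)$ is irreducible, so its spectral radius is continuous and strictly decreasing in $\sigma$. It tends to zero as $\sigma\to\infty$. By minimality, $L$ has a pole with real part $\alpha\{A\}$. Since $\Lambda(\sigma)\ge|L(\sigma+\mathrm i\omega)|$, some entry of $\Lambda$ diverges as $\sigma\downarrow\alpha\{A\}$. This entry lies on a cycle of the graph, so the spectral radius diverges too. Both claims follow. ∎

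We call $\lambda$ the *loop exponent*. It is positive for every loop with an integrator, and whenever some $L(\mathrm i\omega)$ has an eigenvalue of modulus greater than one.

To represent (2), we allow any mass action network with at most two reactants per reaction and with first-order catalytic inputs:
$$\dot x=Mx+b+B^+u^++B^-u^-+\frac12\sum_{j,k}h_{jk}x_jx_k(\nu_{jk}-e_j-e_k),\qquad y^\pm=C^\pm x.\tag{3}$$
Here $M$ is Metzler, $b,B^\pm,C^\pm\ge0$, and $H=(h_{jk})\ge0$ is symmetric. The vector $\nu_{jk}=\nu_{kj}\ge0$ lists the products of $X_j+X_k$, averaged over all reactions with those reactants. The loop is closed by setting $u^\pm=y^\mp$.

**Assumption 2.** The total bimolecular rate constant of each species is at most $\eta$, that is, $H\mathbf 1\le\eta\mathbf 1$.

No bound is placed on the other rates or on the number of species. Species $X_j$ enters bimolecular reactions at the rate $J_j=x_j[Hx]_j$. We write $J=\max_jJ_j$ for the flux of the busiest species.

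**Definition 1.** Network (3) is an *exact representation* of $L$ if there are a matrix $W$ and a realisation $(\tilde A,\tilde B,\tilde C)$ of $L$, not necessarily minimal, with the following properties. The matrix $\tilde A-\tilde B\tilde C$ is Hurwitz, and for all $x,u^\pm\ge0$ the signal $p=Wx$ satisfies
$$\dot p=\tilde Ap+\tilde B(u^+-u^-),\qquad y^+-y^-=\tilde Cp.$$

Let $w_j$ be column $j$ of $W$. Comparing coefficients gives
$$WM=\tilde AW,\quad WB^\pm=\pm\tilde B,\quad C^+-C^-=\tilde CW,\quad W\nu_{jk}=w_j+w_k\ \text{ if }h_{jk}>0.\tag{4}$$

**Definition 2.** Split $\tilde B=B_1-B_2$ and $\tilde C=C_1-C_2$ into positive and negative parts. Split $\tilde A=A_1-A_2$ in the same way, but keep its whole diagonal in $A_1$. The *dual-rail network* of this realisation is
$$\dot x^\pm=A_1x^\pm+A_2x^\mp+B_1u^\pm+B_2u^\mp-\eta\,x^+\circ x^-,\qquad y^\pm=C_1x^\pm+C_2x^\mp.\tag{5}$$

If $\tilde A-\tilde B\tilde C$ is Hurwitz, (5) is an exact representation with $p=x^+-x^-$, and $J$ is the flux through its busiest annihilation reaction. In closed loop, the linear part of the dynamics of $x^++x^-$ is
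$$R=A_1+A_2+|\tilde B||\tilde C|,$$
which corresponds to $\bar R_{22}$ in [5].

Experimental variability makes the rates on the two rails different, and exactness is lost. The network still belongs to the following class.

**Definition 3.** An *annihilation network* consists of inflows $\emptyset\to X_j$, catalysis $X_k\to X_k+X_j$, degradation $X_j\to\emptyset$ and annihilation $X_j+X_k\to\emptyset$. Its dynamics are
$$\dot x=\Gamma x+b-d\circ x-x\circ Hx,\tag{6}$$
with $\Gamma,b,d\ge0$ and $H=H^T\ge0$. At an equilibrium $x^*$, its *production* is $\phi=\Gamma x^*+b$, with total $\Phi=\mathbf 1^T\phi$.

In a DSD implementation of catalysis, each molecule produced is released from a fuel complex. Thus $\Phi$ is a lower bound on the rate at which material must be supplied.

**Example 1.** For $L(s)=k/s$ with $k>0$, we have $\lambda=k$. The closed-loop dual-rail network is $\dot x^\pm=kx^\mp-\eta x^+x^-$. At its positive equilibrium,
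$$x^\pm=k/\eta,\qquad J=k^2/\eta,\qquad\Phi=2k^2/\eta.$$

## 3 Resting activity of exact representations

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda$ be the loop exponent.*

*i) Suppose $\lambda>0$. For every exact representation of $L$, every bounded closed-loop trajectory with $x(0)>0$ satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^TJ\,dt\ge\frac{\lambda^2}\eta,\qquad\liminf_{T\to\infty}\frac1T\int_0^T\|x\|_\infty\,dt\ge\frac\lambda\eta.$$

*ii) Suppose every eigenvalue of $A$ with positive real part is real. For each $\sigma>\lambda$, some dual-rail network represents $L$ exactly, and all its closed-loop trajectories satisfy*
$$\limsup_{t\to\infty}J\le\frac{\sigma_+^2}\eta,\qquad\limsup_{t\to\infty}\|x\|_\infty\le\frac{\sigma_+}\eta.$$
*If $\sigma<0$, they converge exponentially to zero.*

### 3.1 No choice of bimolecular reactions can go below the bound

The equation $\rho\{\Lambda(\lambda)\}=1$ is the Euler–Lotka equation of population dynamics. Following Fisher's idea of reproductive value [16], we weight each molecule by the discounted magnitude of the output it will cause.

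**Proof of Theorem 1 i).** Choose $\psi>0$ with $\psi^T\Lambda(\lambda)=\psi^T$. Since $\tilde A-\tilde B\tilde C$ is Hurwitz, every eigenvalue of $\tilde A$ with non-negative real part is a pole of $L$. Hence $\alpha\{\tilde A\}<\lambda$, and
$$\|w\|_*=\int_0^\infty\psi^T|\tilde Ce^{\tilde At}w|\,e^{-\lambda t}\,dt$$
is a finite seminorm. Set $v_j=\|w_j\|_*$ and $V=v^Tx$. The triangle inequality gives
$$v^T\xi\ge\|W\xi\|_*\qquad\text{for all }\xi\ge0.\tag{7}$$
We apply (7) to each kind of reaction.

For the unimolecular reactions, $e^{Mt}e_j\ge0$ and (4) give
$$v^Te^{Mt}e_j\ge\|e^{\tilde At}w_j\|_*=e^{\lambda t}\Big(v_j-\int_0^t\psi^T|\tilde Ce^{\tilde A\tau}w_j|e^{-\lambda\tau}d\tau\Big).$$
Equality holds at $t=0$. Taking right derivatives there, and using $|\tilde Cw_j|\le(C^++C^-)e_j$, we obtain
$$v^TMx\ge\lambda V-\psi^T(y^++y^-).\tag{8}$$

For the inputs, $v^TB^\pm e_k\ge\|\tilde Be_k\|_*=\psi^T\Lambda(\lambda)e_k=\psi_k$. In closed loop they contribute at least $\psi^T(y^++y^-)$ to $\dot V$, which cancels the last term of (8). The inflow contributes $v^Tb\ge0$.

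For a bimolecular reaction, $v^T\nu_{jk}\ge\|w_j+w_k\|_*\ge|v_j-v_k|$. Each event therefore removes a weight of at most $2\min(v_j,v_k)$, whatever its products. The total rate of loss is at most
$$\begin{aligned}\sum_{j,k}h_{jk}x_jx_k\min(v_j,v_k)&\le\sum_{j,k}h_{jk}\sqrt{x_jx_k}\;\frac{v_jx_j+v_kx_k}2\\&=\sum_jv_jx_j\sum_kh_{jk}\sqrt{x_jx_k}\;\le\;\sqrt{\eta J}\,V.\end{aligned}$$
The first step uses $\min(v_j,v_k)\le\sqrt{v_jv_k}$. The last uses the Cauchy–Schwarz inequality and Assumption 2.

Adding these contributions gives
$$\dot V\ge\big(\lambda-\sqrt{\eta J}\big)V.$$
We have $V(0)>0$, because $x(0)>0$ and $v^TB^+\ge\psi^T>0$. Since $V$ is bounded above, integrating this inequality shows that the lower limit of the time average of $\sqrt{\eta J}$ is at least $\lambda$. The first claim follows from the Cauchy–Schwarz inequality. The second follows from $J\le\eta\|x\|_\infty^2$. ∎

### 3.2 Dual-rail networks approach the bound

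We use cyclic blocks and a chain of first-order filters. Both are standard devices of positive realisation theory [17,18]; see [19] for the related problem of stable internally positive representations. The added modes must be stable, because annihilation cannot remove growth in $p$.

**Proof of Theorem 1 ii).** *Step 1: the complex modes.* We construct a real matrix $F$, similar to $A\oplus A_h$ with $A_h$ Hurwitz or absent, such that $\alpha\{\widehat F\}<\sigma$.

Keep each Jordan block of $A$ with a real eigenvalue. This eigenvalue is less than $\sigma$ by Lemma 1. Now take a conjugate pair of Jordan blocks of size $r$ with eigenvalues $a\pm\mathrm i\beta$, where $\beta>0$. We have $a\le0$ and $a<\sigma$. Let $Z$ be the cyclic shift of size $N\ge3$ with one sign reversed, so that $Z^N=-I$, and set
$$F_N=aI+\frac{\beta}{\sin(\pi/N)}\big(Z-\cos(\pi/N)I\big).$$
The eigenvalues of $Z$ are $e^{\mathrm i\pi(2j+1)/N}$. Hence $F_N$ has simple eigenvalues, two of which are $a\pm\mathrm i\beta$, and the others have real part less than $a$. Also,
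$$\alpha\{\widehat F_N\}=a+\beta\tan\frac{\pi}{2N}<\sigma$$
for large $N$.

Replace the pair of Jordan blocks by the block bidiagonal matrix with $r$ diagonal blocks $F_N$ and identity blocks above the diagonal. It has one Jordan block of size $r$ for each eigenvalue of $F_N$. The direct sum of all the blocks is the required $F$. Padding $B$ and $C$ with zeros and changing basis gives a realisation $(F,B_F,C_F)$ of $L$.

*Step 2: the impulse response.* For large $\gamma>0$, set $P=I+F/\gamma$ and $g(s)=\gamma/(s+\gamma)$. Since $sI-F=(s+\gamma)(I-gP)$, for each integer $\kappa\ge1$ we have
$$(sI-F)^{-1}=\frac1\gamma\sum_{k=0}^{\kappa-1}g^{k+1}P^k+g^\kappa(sI-F)^{-1}P^\kappa.$$
Therefore $L$ is realised by
$$\begin{aligned}\dot\xi_k&=\gamma(\xi_{k-1}-\xi_k),\qquad k=1,\dots,\kappa,\qquad\xi_0=u,\\\dot\chi&=F\chi+P^\kappa B_F\xi_\kappa,\\y&=\frac1\gamma\sum_{k=0}^{\kappa-1}C_FP^kB_F\xi_{k+1}+C_F\chi.\end{aligned}$$
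Call this realisation $(\tilde A,\tilde B,\tilde C)$. Its closed loop is Hurwitz, since its characteristic polynomial is
$$(s+\gamma)^{m\kappa}\det(sI-A_h)\det(sI-A+BC).$$

The matrix $A_1+A_2$ is Metzler and block triangular, with spectral abscissa less than $\sigma$. Thus $\Pi=(\sigma I-A_1-A_2)^{-1}\ge0$, and
$$|\tilde C|\Pi|\tilde B|=\frac1\gamma\sum_{k=0}^{\kappa-1}g(\sigma)^{k+1}|C_FP^kB_F|+g(\sigma)^\kappa|C_F|(\sigma I-\widehat F)^{-1}|P^\kappa B_F|.\tag{9}$$

Since $F-\sigma I$ is Hurwitz, a quadratic Lyapunov norm gives $\|g(\sigma)P\|\le e^{-c/\gamma}$ for some $c>0$ and all large $\gamma$. Let $\gamma\to\infty$ with $\kappa/\gamma\to\infty$. The last term of (9) tends to zero. Moreover, $(g(\sigma)P)^{\lfloor\gamma t\rfloor}\to e^{(F-\sigma I)t}$, so the sum tends to $\Lambda(\sigma)$ by dominated convergence.

As $\rho\{\Lambda(\sigma)\}<1$, we can fix $\gamma$ and $\kappa$ so that $\rho\{\Pi|\tilde B||\tilde C|\}<1$. A Neumann series then gives $(\sigma I-R)^{-1}\ge0$. The vector $v=(\sigma I-R)^{-1}\mathbf 1$ is positive and satisfies $Rv<\sigma v$. Dividing state $j$ by $v_j$, we may assume that
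$$R\mathbf 1\le\sigma\mathbf 1.$$

*Step 3: the concentrations.* Take the dual-rail network of this realisation, and let $\mu=\|x\|_\infty$. Its closed-loop linear part is Metzler, with row sums at most $\sigma$. If a species has concentration $\mu$, its partner has concentration at least $(\mu-\|p\|_\infty)_+$. The upper right derivative of $\mu$ is therefore at most
$$\sigma\mu-\eta\mu\,(\mu-\|p\|_\infty)_+.$$
Since $p\to0$, the trajectory is bounded and $\limsup\mu\le\sigma_+/\eta$. The decay is exponential if $\sigma<0$. Finally, $J\le\eta\mu^2$. ∎

**Remark 1.** For a scalar loop with stable $L$, the threshold is the $L^1$ norm of the impulse response. If $\int_0^\infty|l|\,dt<1$, some dual-rail network comes to rest after consuming finitely much fuel. If $\int_0^\infty|l|\,dt>1$, no exact representation does so from a positive initial state.

**Remark 2.** The construction optimises the busiest annihilation reaction and the largest concentration. It may use many species and fast catalysis, so it need not optimise $\Phi$. It also realises the whole loop afresh. If the reactions of the plant are prescribed, the lower bound remains valid but may not be attainable.

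### 3.3 The crossover frequency bounds the production in the symmetrical case

Let $\omega_c$ be the supremum of the frequencies at which $\rho\{L(\mathrm i\omega)\}\ge1$, with $\omega_c=0$ if there are none.

**Proposition 1.** *Let Assumption 1 hold with $\lambda>0$. At a positive equilibrium of any dual-rail network that represents $L$ exactly,*
$$\eta\Phi\ge\omega_c^2+\lambda^2.$$
*Equality holds in Example 1.*

**Proof.** At equilibrium $p=0$, so $x^\pm=\theta/\eta$ for some $\theta>0$ with $R\theta=\theta\circ\theta$. The degradation rates are $d_j=(-\tilde a_{jj})_+$. Production balances removal, so
$$\eta\Phi=2\sum_j\theta_j(\theta_j+d_j)=\sum_j(\theta_j^2+2d_j\theta_j)+\sum_j\theta_j^2.\tag{10}$$
The last sum is at least $\lambda^2$ by Theorem 1.

If $\rho\{L(\mathrm i\omega)\}\ge1$, there are $|\zeta|\le1$ and $\xi\ne0$ with $(\tilde A-\zeta\tilde B\tilde C)\xi=\mathrm i\omega\xi$. Then
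$$|\mathrm i\omega+d_j||\xi_j|\le\big[(R+D\{d\})|\xi|\big]_j.$$
Choosing $j$ to maximise $|\xi_j|/\theta_j$ gives $|\mathrm i\omega+d_j|\le\theta_j+d_j$, or $\omega^2\le\theta_j^2+2d_j\theta_j$. This bounds the other sum in (10). In Example 1, $\omega_c=\lambda=k$ and $\eta\Phi=2k^2$. ∎

## 4 Gain and bandwidth with arbitrary parameterisation

With mismatched rates the signals no longer follow the linear design, and the loop gain must be computed from the full network [5]. Let $A_s$ be the Jacobian of (6) at an equilibrium $x^*$. Select the catalysis reactions at which the loops are to be opened by writing $\Gamma=\Gamma_0+\Gamma_1$, with $\Gamma_0,\Gamma_1\ge0$.

**Definition 4.** The *loop gains* at the reactions $\Gamma_1$ are the eigenvalues $\ell_k(s)$, counted with multiplicity, of the return ratio
$$L_*(s)=-\Gamma_1(sI-A_s+\Gamma_1)^{-1}.$$

For the symmetrical network (5), take $\Gamma_1=B^+C^-+B^-C^+$, the reactions that close the loop. Then $WL_*=\tilde B\tilde C(sI-\tilde A)^{-1}W$ with $W=[I\ \ {-I}]$. The loop gains therefore include the nonzero eigenvalues of the designed $L(s)$.

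**Theorem 2.** *Consider any annihilation network (6) satisfying Assumption 2. Let $x^*$ be an equilibrium that is positive, or is non-negative with $\alpha\{A_s\}\le0$. For every choice of $\Gamma_1$,*
$$\int_0^\infty\omega\sum_k\ln^+|\ell_k(\mathrm i\omega)|\,d\omega\;\le\;24\,\mathbf 1^TH\phi\;\le\;24\,\eta\Phi.\tag{11}$$
*The constant $24$ cannot be replaced by a number less than $1/8$.*

We will write the linearisation as a diagonally dominant matrix plus a perturbation of size $H\phi/|s|$. The dominant part alone cannot produce a loop gain above one. It may have arbitrarily many lightly damped modes, however, so a norm bound on the perturbation is not enough. We compare determinants one row at a time instead.

### 4.1 Determinants of diagonally dominant matrices can be compared row by row

Call a complex linear functional $g$ on row vectors *$j$-admissible* if $g(e_j^T)=1$ and $|g(e_k^T)|\le1$ for all $k$. Such a functional satisfies
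$$\Re g(U_j)\ge\delta_j\{U\},\qquad|g(E_j)|\le\|E_j\|_1.$$
The next argument follows the preservation of zero-free regions in Lee–Yang theory [20,21].

**Lemma 2.** *Let $U$ and $U'$ be $n\times n$ matrices, where $U'$ has positive margins, and let $c_j>0$. Suppose that $|g(U_j)|\le c_j|g(U'_j)|$ for every $j$ and every $j$-admissible $g$. Then*
$$|\det U|\le|\det U'|\prod_jc_j.$$

**Proof.** Fix $|\zeta|<1$. We claim that a matrix is nonsingular if its rows $j\le k$ are $U'_j+\zeta U_j/c_j$ and its remaining rows have positive margins. This holds for $k=0$.

Assume it holds for $k-1$, and regard the determinant as a linear functional of row $k$. It does not vanish on any row with positive margin. In particular, it does not vanish on $e_k^T+\tau e_j^T$ for $j\ne k$ and $|\tau|<1$. It is therefore a nonzero multiple of a $k$-admissible $g$. The hypothesis gives $|\zeta g(U_k)/c_k|<|g(U'_k)|$, which proves the claim for $k$.

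Taking $k=n$, we obtain a polynomial in $\zeta$ with no zeros in the open unit disc. Its coefficient of $\zeta^n$, which is $\det U/\prod_jc_j$, is no larger in modulus than its constant term $\det U'$. ∎

**Lemma 3.** *i) Suppose $\delta_j\{U\}\ge-\beta_j$ and $z_j>2\beta_j\ge0$ for all $j$. For any matrix $E$,*
$$|\det(U+E)|^2\le|\det(U+D\{z\})|^2\prod_j\Big(1+\frac{\|E_j\|_1^2}{z_j(z_j-2\beta_j)}\Big).$$

*ii) Suppose $U$ and $E$ are real, $\delta_j\{U\}>0$, and $\|E_j\|_1\le\varepsilon_j\delta_j\{U\}$ with $0<\varepsilon_j\le1/2$. Then*
$$\ln|\det U|\le\ln|\det(U+\mathrm iE)|+\frac23\sum_j\varepsilon_j^2.$$

**Proof.** **i)** For a $j$-admissible $g$,
$$|g(U_j)+z_j|^2\ge|g(U_j)|^2+z_j(z_j-2\beta_j),\qquad|g(U_j+E_j)|\le|g(U_j)|+\|E_j\|_1.$$
By the Cauchy–Schwarz inequality, $|g(U_j+E_j)|^2$ is at most $|g(U_j)+z_j|^2$ times the $j$th factor in the statement. Apply Lemma 2.

**ii)** Let $\mu_k$ be the eigenvalues of $U^{-1}E$. The matrix $U+\zeta E$ has positive margins for $|\zeta|<2$, so $|\mu_k|\le1/2$. We first prove an analogue of Weyl's eigenvalue inequality.

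Fix $r>0$ different from every $1/\varepsilon_j$. Set $c_j=\max(1,r\varepsilon_j)$ and $E'_j=E_j/c_j^2$. Then $U+\zeta E'$ has positive margins for $|\zeta|\le r$. For $|\zeta|=r$ and a $j$-admissible $g$, the number $\tau=\zeta g(E_j)/(c_jg(U_j))$ satisfies $|\tau|\le1$. Hence $|1+c_j\tau|\le|c_j+\tau|$, which says that
$$|g(U_j+\zeta E_j)|\le c_j|g(U_j+\zeta E'_j)|.$$
Apply Lemma 2, take logarithms, and average over $|\zeta|=r$. Jensen's formula gives
$$\sum_k\ln^+(r|\mu_k|)\le\sum_j\ln^+(r\varepsilon_j).$$
Integrating against $4r^{-3}dr$ over $(0,\infty)$ gives $\sum_k|\mu_k|^2\le\sum_j\varepsilon_j^2$.

Since $U^{-1}E$ is real,
$$|\det(I+\mathrm iU^{-1}E)|^2=\prod_k|1+\mu_k^2|\ge\prod_k(1-|\mu_k|^2).$$
The result follows from $-\ln(1-\tau)\le4\tau/3$ for $0\le\tau\le1/4$. ∎

### 4.2 The production bounds the integrated loop gain

The last step of the proof is a sum rule of Bode's type [22,23]. We apply it in a quadrant rather than a half-plane, which produces the weight $\omega$.

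**Proof of Theorem 2.** We assume $x^*>0$. Appendix A reduces the other case to this one.

*Step 1: relative concentrations.* Set
$$X=D\{x^*\},\qquad K=D\{d+Hx^*\},\qquad\Gamma(\zeta)=\Gamma_0+\zeta\Gamma_1,\quad|\zeta|\le1.$$
Then $Kx^*=\phi$ and $A_s=\Gamma-K-XH$. Multiplying out shows that
$$\begin{aligned}T_\zeta(s)&:=X^{-1}\big(I-XH(sI+K)^{-1}\big)\big(sI+K+XH-\Gamma(\zeta)\big)X\\&\;=sI+G_\zeta+Y_\zeta(s),\end{aligned}$$
where
$$G_\zeta=X^{-1}(K-\Gamma(\zeta))X,\qquad Y_\zeta(s)=H(sI+K)^{-1}(\Gamma(\zeta)-XH)X.\tag{12}$$
The first bracket in $T_\zeta$ is independent of $\zeta$, so $\det T_\zeta/\det T_0=\det(I+\zeta L_*)$. Writing $f(\omega)=\sum_k\ln^+|\ell_k(\mathrm i\omega)|$, Jensen's formula gives
$$f(\omega)=\operatorname*{mean}_{|\zeta|=1}\ln|\det T_\zeta(\mathrm i\omega)|-\ln|\det T_0(\mathrm i\omega)|\tag{13}$$
for all but finitely many $\omega$.

The equilibrium equations give $\delta_j\{G_\zeta\}\ge b_j/x_j^*\ge0$. They also show that row $k$ of $(\Gamma(\zeta)-XH)X$ has norm at most $\phi_k+J_k\le2\phi_k$. Choose any $a_j>0$ with $a_j^2\ge8[H\phi]_j$, and let $S=\sum_ja_j^2$. Then
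$$\|[Y_\zeta(s)]_j\|_1\le\frac{a_j^2}{4|s|},\qquad\Re s\ge0,\ s\ne0.\tag{14}$$
It suffices to prove that $\int_0^\infty\omega f\,d\omega\le3S$.

*Step 2: a comparison matrix.* In the quadrant $s=\sigma+\mathrm i\omega$ with $\sigma,\omega\ge0$ and $s\ne0$, define
$$z_j(s)=\frac{a_j^2}{a_j-\mathrm is},\qquad t_j(s)=\frac{s^2}{s^2+\mathrm ia_j^2},$$
$$T'_\zeta=sI+G_\zeta+D\{z\}+D\{t\}Y_\zeta,\qquad\Delta=\frac{\det T_0}{\det T'_0}.$$
When estimating row $j$, we divide the row and $s$ by $a_j$. We may thus take $a_j=1$ in each row estimate, and restore $a_j$ afterwards. We use the inequality
$$r^2(1+r)^2\le2r^4+2r^2\le\tfrac52(1+r^4).\tag{15}$$

In the quadrant, $|s^2+\mathrm i|^2\ge1+|s|^4$. By (14) and (15),
$$|t_j|\,\|[Y_\zeta]_j\|_1\le\frac{|s|}{4\sqrt{1+|s|^4}}\le\frac{2}{5(1+|s|)}.\tag{16}$$
On the other hand,
$$\sigma+\Re z_j=\sigma+\frac{1+\omega}{(1+\omega)^2+\sigma^2}\ge\sigma+\frac1{1+\omega}-\frac{\sigma^2}{1+\sigma^2}\ge\frac1{1+|s|}.$$
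Thus $T'_\zeta$ has positive margins throughout the quadrant, for every $|\zeta|\le1$. In particular, the rational function $\Delta$ has no poles there.

*Step 3: the imaginary axis.* At $s=\mathrm i\omega$, the number $z_j=1/(1+\omega)$ is real. Apply Lemma 3 i) with
$$U=\mathrm i\omega I+G_\zeta+D\{t\}Y_\zeta,\qquad E=(I-D\{t\})Y_\zeta.$$
By (16) we may take $\beta_j=2z_j/5$. Since $|1-t_j|^2=1/(1+\omega^4)$, the $j$th factor is at most
$$1+\frac{5(1+\omega)^2}{16\omega^2(1+\omega^4)}\le1+\omega^{-4},$$
again by (15). By Step 2, the mean of $\ln|\det T'_\zeta|$ over $|\zeta|=1$ is $\ln|\det T'_0|$. Hence (13) gives
$$f(\omega)\le-\ln|\Delta(\mathrm i\omega)|+\frac12\sum_j\ln\big(1+a_j^4\omega^{-4}\big).\tag{17}$$
For $c>0$,
$$\int_0^\infty\frac\omega2\ln(1+c^2\omega^{-4})\,d\omega=\frac{\pi c}4,\tag{18}$$
so the sum in (17) contributes $\pi S/4$ to the integral.

*Step 4: the real axis.* At $s=\sigma>0$, the matrices $G_0$ and $Y_0$ are real, and
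$$z_j=\frac{1+\mathrm i\sigma}{1+\sigma^2},\qquad t_j=\frac{\sigma^4-\mathrm i\sigma^2}{1+\sigma^4}.$$
The matrix $U=\sigma I+G_0+D\{\Re t\}Y_0$ has margins at least
$$\sigma-\frac{\sigma^3}{4(1+\sigma^4)}\ge\frac{7\sigma}8.$$
Lemma 3 i), with $\beta_j=0$, compares $T_0$ with $\Re T'_0=U+D\{\Re z\}$. As $\sigma+\sigma^3\le1+\sigma^4$, its $j$th factor is at most
$$1+\frac{(1+\sigma^2)^2}{16\sigma^2(1+\sigma^4)^2}\le1+\frac1{16\sigma^4}.$$

Next we compare $\Re T'_0$ with $T'_0$. Row $j$ of $\Im T'_0$ has norm at most
$$\frac\sigma{1+\sigma^2}+\frac\sigma{4(1+\sigma^4)}\le\frac{21}{16}\,\frac\sigma{1+\sigma^2},$$
because $1+\sigma^2\le\frac54(1+\sigma^4)$. The margin of $\Re T'_0$ is at least $7\sigma/8+1/(1+\sigma^2)$. The ratio of the two is at most
$$\frac{3/2}{1+\sigma^2+8/(7\sigma)}\le\varepsilon(\sigma):=\min\Big\{\frac12,\frac3{2(1+\sigma^2)}\Big\},$$
where we used $\sigma^2+8/(7\sigma)\ge3(4/7)^{2/3}>2$. Lemma 3 ii) therefore applies.

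Combining the two comparisons gives
$$\ln|\Delta(\sigma)|\le\sum_j\Big[\frac12\ln\Big(1+\frac{a_j^4}{16\sigma^4}\Big)+\frac23\varepsilon(\sigma/a_j)^2\Big].$$
From (18) and $\int_0^\infty\sigma\varepsilon(\sigma)^2d\sigma=5/8$, we obtain
$$\int_0^\infty\sigma\ln|\Delta(\sigma)|\,d\sigma\le\Big(\frac\pi{16}+\frac5{12}\Big)S.\tag{19}$$

*Step 5: the sum rule.* As $s\to\infty$, we have $T_0=sI+O(1)$ and $T'_0-T_0=\mathrm is^{-1}D\{a\circ a\}+O(s^{-2})$. Hence
$$\Delta(s)=1-\mathrm iSs^{-2}+O(s^{-3}).$$
Let $\Psi(v)=\Delta(\sqrt v)$ in the upper half-plane. On the real line, $\ln|\Psi(v)|=O(|v|^{-3/2})$ at infinity, and its finitely many singularities are logarithmic. It is therefore integrable.

Inequality (1) holds for $\Psi$. Indeed, a pole of $\Delta$ at $s=0$ can be removed by a power of $s/(s+1)$, for which (1) is an equality. Multiply (1) by $y$ and let $y\to\infty$. Since $y\ln|\Psi(\mathrm iy)|\to-S$, dominated convergence gives
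$$-\pi S\le\int_{-\infty}^\infty\ln|\Psi(v)|\,dv.$$
Substituting $v=-\omega^2$ and $v=\sigma^2$ on the two half-lines, this becomes
$$-\int_0^\infty\omega\ln|\Delta(\mathrm i\omega)|\,d\omega\le\frac\pi2S+\int_0^\infty\sigma\ln|\Delta(\sigma)|\,d\sigma.$$
Together with (17)–(19), it yields
$$\int_0^\infty\omega f\,d\omega\le\Big(\frac\pi4+\frac\pi2+\frac\pi{16}+\frac5{12}\Big)S<3S.$$
Letting $a_j^2\downarrow8[H\phi]_j$ proves (11).

Finally, in Example 1 the integral is at least $\int_0^k\omega\ln(k/\omega)\,d\omega=k^2/4=\eta\Phi/8$. Any number of independent copies gives the same ratio. ∎

**Remark 3.** If $m$ loop gains have modulus at least $g>1$ up to the frequency $\omega_b$, then
$$\Phi\ge\frac{m\,\omega_b^2\ln g}{48\,\eta}.$$
Deliberately unbalancing the rails cannot avoid this cost. Only species that annihilate contribute to $\mathbf 1^TH\phi$. For example, for an antithetic controller [7] with reference inflow $\mu$ and any unimolecular plant, the integral in (11) is at most $48\eta\mu$ at a positive equilibrium.

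**Remark 4.** Unlike Theorem 1, Theorem 2 does not extend as stated to bimolecular reactions with arbitrary products. Consider $\dot x_1=cx_2-dx_1$, $\dot x_2=hx_1^2-dx_2$. At its positive equilibrium, which is unstable, the loop gain is $-2d^2/(s+d)^2$ for every $c$, while all fluxes tend to zero as $c\to\infty$.

## 5 Analysis of an example nucleic acid feedback control system

We apply these results to the nominal PI control loop in [5], for which $\eta=5\times10^5$/M/s. With rates in units of $10^{-3}$/s,
$$L(s)=\frac4{s+4}\Big(\frac{0.004}{s+0.004}+\frac{0.45}s\Big)\frac8{s+8}\,\frac1{s+1}.$$
The corresponding units of concentration and flux are 2 nM and 2 pM/s. The numerical values below are rounded.

The impulse response is non-negative, so $L(\lambda)=1$ and $\lambda\approx0.310$. The crossover frequency is $\omega_c\approx0.416$. For the network in [5], the equation $R\theta=\theta\circ\theta$ gives
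$$\theta\approx(0.263,\ 0.030,\ 0.344,\ 0.358,\ 0.280).$$

**Table 1.** Resting activity of the PI control loop.

| Quantity | Network in [5] | Lower bound | Scope of the bound |
|---|---|---|---|
| Largest concentration | 0.72 nM | 0.62 nM | All exact representations; optimal |
| Flux $J$ | 0.26 pM/s | 0.19 pM/s | All exact representations; optimal |
| Production $\Phi$ | 18.4 pM/s | 0.54 pM/s | Exact dual-rail representations |

The first two quantities are already close to optimal, but the production is not. By (10), most of it replaces molecules degraded in the fast subtraction and summation stages.

Rescaling the states removes most of this gap. Suppose $\theta>0$ and $(R-D\{\theta\})v=0$ for some $v>0$. Multiplying state $j$ by $\theta_j/v_j$ leaves $L$ unchanged and makes $x^\pm=\theta/\eta$ an equilibrium. In the example, such a $v$ exists when
$$\frac4{4+\theta_1}\Big(\frac{0.004}{0.004+\theta_2}+\frac{0.45}{\theta_3}\Big)\frac8{8+\theta_4}\,\frac1{1+\theta_5}=1.$$
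Take $\theta_2=0.096$ and let $\theta_1,\theta_4,\theta_5\to0$, so that $\theta_3\to0.469$. Then (10) gives $\Phi\to0.92$ pM/s. This is a twentyfold reduction, and is within a factor of two of the bound in Proposition 1. The saving concerns the resting state only, since the rescaling enlarges the integrator signal needed to produce a given output.

## 6 Fuel consumption of the implementation with DSD reactions

In the scheme of [1], catalysis proceeds by two irreversible displacements. Annihilation begins with the reversible binding of one strand to a gate, and similar reversible steps buffer the other strands. These exchanges are fast but consume no fuel on balance, so counting them in $\Phi$ would weaken (11) considerably. We show that they can be left out.

With fuel concentrations held constant and inert products omitted, the strand-level model of a dual-rail circuit has the form
$$\dot x=\Gamma x+b-d\circ x-x\circ Hx+Qx.\tag{20}$$
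Here $Q$ describes reversible conversions $X_j\rightleftharpoons X_k$ within disjoint pairs of species. Call each such pair, and each unpaired species, a *pool*. The loop gains are defined as in Definition 4, using the Jacobian of (20).

**Proposition 2.** *Let $x^*>0$ be an equilibrium of (20), and suppose $\sum_{j\in P}[H\mathbf 1]_j\le\eta$ for every pool $P$. Let $\Phi$ be the sum of $\phi_j=[\Gamma x^*+b]_j$ over the pools that take part in annihilation. Then the integral in (11) is at most $24\eta\Phi$, whatever the rates of the reversible conversions.*

**Proof.** In Step 1 of the proof of Theorem 2, take $K=D\{d+Hx^*\}-Q$. The identity $Kx^*=\phi$, the expressions (12), and the bound $\delta_j\{G_\zeta\}\ge0$ remain valid.

The matrix $K$ is block diagonal over the pools. A $2\times2$ block has real eigenvalues $0\le\mu_1\le\mu_2$, and $\mu_2$ is at least the modulus of each of its entries. For $\Re s\ge0$, every entry of the adjugate of the corresponding block of $sI+K$ therefore has modulus at most $|s+\mu_2|$. It follows that every entry of $(sI+K)^{-1}$ has modulus at most $1/|s|$.

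Let $\bar\phi_k$ be the sum of $\phi_j$ over the pool containing $k$. Summing the equilibrium equations over that pool cancels $Q$, and shows that its total annihilation flux is at most $\bar\phi_k$. Thus (14) holds whenever $a_j^2\ge8[H\bar\phi]_j$. Steps 2–5 are unchanged, and $\mathbf 1^TH\bar\phi\le\eta\Phi$. ∎

**Remark 5.** For a dual-rail circuit compiled as in [1], the constant $\eta$ in Proposition 2 is the maximal displacement rate constant $q_{\max}$. Each catalysis event consumes two fuel complexes and releases two signal strands. Hence $\Phi$ is at most the rate of fuel consumption plus the inflow. The bound requires neither matched toeholds nor that the DSD reactions approximate the intended CRN accurately.

## 7 Conclusions

The resting consumption identified in [5] cannot be removed from an exact, at most bimolecular representation of a loop whose gain exceeds one. When the unstable open-loop poles, if any, are real, the infimum of the bimolecular flux of the busiest species is exactly $\lambda^2/\eta$, and ordinary dual-rail reactions approach it. For networks of catalysis, degradation and annihilation, a quadratic cost in bandwidth persists under arbitrary changes of wiring and rates, in the form of inequality (11). These results allow a control specification to be checked against a fuel budget before any reactions are chosen. The best constant in (11), the least total production for a general loop, and the attainability of Theorem 1 for non-real unstable poles remain open.

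## References

[1] D. Soloveichik, G. Seelig, and E. Winfree. DNA as a universal substrate for chemical kinetics. *Proc. Natl. Acad. Sci. USA*, 107:5393–5398, 2010.

[2] Y.-J. Chen, N. Dalchau, N. Srinivas, A. Phillips, L. Cardelli, D. Soloveichik, and G. Seelig. Programmable chemical controllers made from DNA. *Nature Nanotechnology*, 8:755–762, 2013.

[3] K. Oishi and E. Klavins. Biomolecular implementation of linear I/O systems. *IET Systems Biology*, 5:252–260, 2011.

[4] B. Yordanov, J. Kim, R. L. Petersen, A. Shudy, V. V. Kulkarni, and A. Phillips. Computational design of nucleic acid feedback control circuits. *ACS Synthetic Biology*, 3:600–616, 2014.

[5] N. M. G. Paulino, M. Foo, J. Kim, and D. G. Bates. On nucleic acid feedback control systems. arXiv:1812.01481.

[6] T. Plesa, A. Dack, and T. E. Ouldridge. Integral feedback in synthetic biology: Negative-equilibrium catastrophe. arXiv:2102.10668.

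[7] C. Briat, A. Gupta, and M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. *Cell Systems*, 2:15–26, 2016.

[8] N. Olsman, A.-A. Baetica, F. Xiao, Y. P. Leong, R. M. Murray, and J. C. Doyle. Hard limits and performance tradeoffs in a class of antithetic integral feedback networks. *Cell Systems*, 9:49–63, 2019.

[9] E. J. Hancock and J. Ang. Frequency domain properties and fundamental limits of buffer-feedback regulation in biochemical systems. arXiv:1802.00112.

[10] G. Lan, P. Sartori, S. Neumann, V. Sourjik, and Y. Tu. The energy–speed–accuracy trade-off in sensory adaptation. *Nature Physics*, 8:422–428, 2012.

[11] G. Tkačik, P. Gagrani, and M. Khammash. Information-theoretic bounds and costs of antithetic control. arXiv:2611.40524.

[12] C. Briat. Reaction machines: universality, memory and complexity of biomolecular computation. arXiv:2612.42287.

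[13] I. Lestas, G. Vinnicombe, and J. Paulsson. Fundamental limits on the suppression of molecular fluctuations. *Nature*, 467:174–178, 2010.

[14] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2012.

[15] J. B. Garnett. *Bounded Analytic Functions*. Springer, revised edition, 2007.

[16] R. A. Fisher. *The Genetical Theory of Natural Selection*. Clarendon Press, 1930.

[17] L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Automatic Control*, 49:651–664, 2004.

[18] W. Czaja, P. Jaming, and M. Matolcsi. An efficient algorithm for positive realizations. arXiv:math/0612551.

[19] F. Cacace, A. Germani, and C. Manes. Stable internally positive representations of continuous time systems. *IEEE Trans. Automatic Control*, 59:1048–1054, 2014.

[20] D. Ruelle. Extension of the Lee–Yang circle theorem. *Physical Review Letters*, 26:303–304, 1971.

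[21] J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Inventiones Mathematicae*, 177:541–569, 2009.

[22] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[23] J. S. Freudenberg and D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automatic Control*, 30:555–565, 1985.

## Appendix A. Absent species do not contribute to the integrated loop gain

We complete the proof of Theorem 2 for an equilibrium $x^*\ge0$ with $\alpha\{A_s\}\le0$. Let $O=\{j:x_j^*=0\}$. The equilibrium equations force $\Gamma_{jk}=0$ for $j\in O$ and $k\notin O$, and the rows of $XH$ indexed by $O$ vanish. Hence
$$sI+K+XH-\Gamma(\zeta)$$
is block triangular. By Jensen's formula, $f$ is the sum of the contributions of its two diagonal blocks.

The block outside $O$ belongs to an annihilation network at a positive equilibrium, with the same production. Section 4.2 bounds its contribution.

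For the block on $O$, the matrix $[\Gamma-K]_{OO}$ is a Metzler diagonal block of $A_s$, so its spectral abscissa is at most zero. Suppose $[\mathrm i\omega I+K-\Gamma(\zeta)]_{OO}\,\xi=0$ for some $\omega>0$, $|\zeta|\le1$ and $\xi\ne0$. Taking absolute values gives
$$[\Gamma-K]_{OO}|\xi|\ge c|\xi|,\qquad c=\min_{j\in O}\big(|\mathrm i\omega+K_{jj}|-K_{jj}\big)>0.$$
For a Metzler matrix this forces the spectral abscissa to be at least $c$, which is a contradiction. The determinant of this block therefore has no zeros in $|\zeta|\le1$, and its contribution to $f(\omega)$ is zero. ∎
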